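# Distribution of Scattering Matrix Elements beyond Mean Field: Quantum Ergodicity and Delocalized Band Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Heidelberg approach derives the distribution of scattering-matrix elements from a Gaussian Hamiltonian that couples all internal states equally. We prove that the same distribution holds for a class of spatially extended scatterers. We consider real symmetric or complex Hermitian $N\times N$ Hamiltonians with small, independent, centered entries and a stochastic variance profile, which obey the optimal local semicircle law near a fixed bulk energy. If the eigenvectors near that energy are quantum ergodic with a power-law rate, then the law of the whole $M\times M$ scattering matrix is within Wasserstein distance $CM^2N^{-c}$ of the Poisson kernel, uniformly in the deterministic couplings. Conversely, such a bound for all choices of four single-site channels implies quantum ergodicity. Known estimates verify the hypotheses for one-dimensional block band matrices of width at least $N^{1/2+\varepsilon}$, with or without time-reversal invariance, and for complex Gaussian block band matrices of width at least $N^\varepsilon$ in every higher dimension. The proof uses an approximate Ward identity in place of supersymmetry.

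---

Waves scattered by a compound nucleus, a microwave cavity or a disordered conductor fluctuate in a way that depends very little on the target [1]. Random matrix theory describes these fluctuations by a Hamiltonian in which each internal state is coupled to all others. In an extended sample, however, the couplings are local and the antennas may be far apart. Here we ask when the random matrix distribution of the scattering amplitudes holds nevertheless.

For an $N\times N$ Hamiltonian $H$ and $M$ open channels, the scattering matrix at real energy $E$ is [2]

$$S=1-2\pi i\,W^\dagger\big(E-H+i\pi WW^\dagger\big)^{-1}W, \tag{1}$$

with removable singularities filled in by continuity. The $M$ columns of $W$ are the coupling vectors. We take them to be deterministic and linearly independent. With time-reversal invariance ($\beta=1$), both $H$ and $W$ are real. Without it ($\beta=2$), $H$ is complex Hermitian.

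The Heidelberg approach draws $H$ from the Gaussian orthogonal or unitary ensemble (GOE, GUE). The Mexico approach [3] instead postulates that $S$ follows the Poisson kernel

$$dP_{\bar S}(S)=\frac{\det(1-\bar S^\dagger\bar S)^{p_M}}{|\det(1-\bar S^\dagger S)|^{2p_M}}\,d\mu_M(S),\qquad p_M=\frac{\beta(M-1)}2+1. \tag{2}$$

Here $\mu_M$ is the circular orthogonal or unitary ensemble and $\bar S$ is the mean of $S$. In units in which the semicircle is supported on $[-2,2]$, the relevant mean is

$$\bar S=\frac{1+im\gamma}{1-im\gamma},\qquad \gamma=\pi W^\dagger W,\qquad m=\frac{-E+i\sqrt{4-E^2}}2 . \tag{3}$$

For the Gaussian ensembles with $N\to\infty$, supersymmetry gave first the two-point function [2] and later the distribution of the diagonal elements [4]. Kumar *et al.* [5] found the distributions of the real and imaginary parts of the off-diagonal elements. Their result has been extended to cross sections [6], to symplectic symmetry [7] and to partly broken time-reversal invariance [8], and has been used to derive the Ericson transition [9]. Brouwer [10] obtained Eq. (2) from a Lorentzian Hamiltonian. The equivalent Cauchy law of the reaction matrix was derived for unitarily invariant ensembles in [11] and studied for the GOE in [12]. A scalar Cauchy law for the trace of the resolvent was proved in [13]. The derivations of the off-diagonal and joint distributions just listed start from mean-field Hamiltonians. For extended samples the same answer is expected from the zero-mode approximation to the sigma model [14]. Delocalization, quantum ergodicity and universal level statistics have recently been proved for band matrices [15–18], but we know of no proof of Eq. (2) for them.

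In the present Letter we give one. For Hamiltonians with independent entries that satisfy assumptions (A) and (L) below, we show that Eq. (2) holds with a power-law error if and only if the eigenvectors are quantum ergodic with a power-law rate (Theorems 1 and 2). No energy average is taken, the error is uniform in $W$, and $M$ may grow like a small power of $N$. The distributions of [5,6] thereby extend to the delocalized band matrices of Theorem 3. The new ingredient is a deformation of $H$ that almost preserves the ensemble and rotates the ideally coupled scattering matrix.

Several other ideas are borrowed. Quantum ergodicity was used to reduce the level statistics of band matrices to mean-field ones in [19]. Approximate integration by parts for resolvents comes from [20], and Bourgade and Huang [21] showed that the resulting loop equations characterize level statistics. Our treatment of the determinant uses the recursion of Hua and Neretin [22].

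We write $g(z)=(H-z)^{-1}$ and $\langle A\rangle=N^{-1}\operatorname{tr}A$. The operator and trace norms are $\|\cdot\|$ and $\|\cdot\|_1$, and $\operatorname{Re}A$, $\operatorname{Im}A$ are the Hermitian parts of a matrix $A$. The eigenvalues of $H$ are $\lambda_j$, with orthonormal eigenvectors $\psi_j$, and $\Delta=\min_j|\lambda_j-E|$. For random matrices, or their laws, we use the Wasserstein distance

$$\operatorname{dist}(X,X')=\sup_h|\mathbb Eh(X)-\mathbb Eh(X')|,$$

where $h$ runs over the functions that are 1-Lipschitz in operator norm. It equals the minimum of $\mathbb E\|X-X'\|$ over all couplings.

The notation $X\prec Y$, or $X=O_\prec(Y)$, means that $\mathbb P(|X|>N^\epsilon Y)\le N^{-D}$ for all $\epsilon,D>0$ and $N\ge N_0(\epsilon,D)$, uniformly in all deterministic parameters. Such bounds hold simultaneously for polynomially many parameter values. For polynomially bounded variables they may be used inside expectations.

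Fix $0<\kappa\le1/4$ and let $|E|\le2-\kappa$. We use three assumptions, each of which becomes weaker as $\kappa$ decreases.

**(A)** The entries $H_{xy}$, $x\le y$, are independent and centered. Their variances $\sigma_{xy}=\mathbb E|H_{xy}|^2$ satisfy $\sum_y\sigma_{xy}=1$, and $\mathbb E|H_{xy}|^j\le C_j\sigma_{xy}N^{-(j-2)\kappa}$ for all $j\ge3$. If $\beta=2$, then $\mathbb EH_{xy}^2=0$ for $x\ne y$.

**(L)** For deterministic unit vectors $u,v\in\mathbb C^N$, for $|\operatorname{Re}z-E|\le N^{-1+\kappa}$ and for $N^{-1}\le\operatorname{Im}z\le N^{-1+\kappa}$,

$$u^\dagger g(z)v-m\,u^\dagger v\prec(N\operatorname{Im}z)^{-1/2},\qquad \langle g(z)\rangle-m\prec(N\operatorname{Im}z)^{-1}. \tag{4}$$

**(Q)** Let $\Sigma^x$ be the diagonal matrix with entries $\Sigma^x_{yy}=\sigma_{xy}-1/N$. For large $N$ and every site $x$,

$$\mathbb P\Big(\max_{j,k}\big|N\psi_j^\dagger\Sigma^x\psi_k\big|>N^{-\kappa}\Big)\le N^{-\kappa}, \tag{5}$$

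where the maximum is over eigenvalues $\lambda_j,\lambda_k$ within $N^{-1+\kappa}$ of $E$.

Assumption (A) implies $\sigma_{xy}\le CN^{-2\kappa}$ and $H_{xy}\prec N^{-\kappa}$, but it allows most variances to vanish. Assumption (L) is the local semicircle law. Assumption (Q) is the form of quantum ergodicity that we need. All three are in force until Theorem 1.

We first remove the coupling strengths. Set

$$\alpha=\kappa/42,\qquad \delta=\alpha/45,\qquad n=\lceil N^\delta\rceil,$$

and suppose for now that $M\le N^{\delta/20}$. The columns of $\sqrt\pi\,W\gamma^{-1/2}$ are orthonormal. We add $n-M$ auxiliary channels by completing them to an $N\times n$ isometry $Q$, real if $\beta=1$. Define

$$K(\zeta)=\frac{Q^\dagger g(\zeta)Q-\operatorname{Re}m}{\operatorname{Im}m},\qquad U(\zeta)=\frac{K(\zeta)-i}{K(\zeta)+i}. \tag{6}$$

In the upper half-plane $\operatorname{Im}K\ge0$, so that $\|(K+i)^{-1}\|\le1$ and $\|U\|\le1$. The boundary value $U(E)$ is unitary, and it is symmetric if $\beta=1$.

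Let $U_M$ be defined like $U(E)$ from the upper left $M\times M$ block of $K$. Whenever $1-U(E)$ is invertible, $U_M$ is a function of $U(E)$, which we call $\mathcal P$. With $\mathcal G=\pi W^\dagger g(E)W$, Eq. (1) reads $S=2(1-i\mathcal G)^{-1}-1$. Expressing $\mathcal G$ through $U_M$ gives

$$S=\bar S-t\,U_M(1-rU_M)^{-1}t,\qquad r=\frac{1-i\bar m\gamma}{1-im\gamma},\qquad t=\frac{2(\gamma\operatorname{Im}m)^{1/2}}{1-im\gamma}. \tag{7}$$

Here $r^\dagger r+t^\dagger t=1$ and $\|r\|<1$. The map (7) carries $\mu_M$ to $P_{\bar S}$ [10,22]. Our task is therefore to show that the law of $U_M$ is close to $\mu_M$.

We need two resolvent estimates, which are proved in the Appendix. The first uses only (L). For unit vectors $u,v$ there is a random variable $\Gamma\prec1$ such that

$$\begin{aligned}
&|u^\dagger g(E+i\tau)v|\le\frac{\Gamma}{N\tau} &&(0<\tau\le1/N),\\
&|u^\dagger(g(E+i\tau)-g(E))v|\le\frac{2\Gamma\tau}{Ns^2},\quad |u^\dagger g(E)v|\le\frac{3\Gamma}{Ns}\quad &&(0<\tau\le s\le\min\{\Delta,1/N\}).
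\end{aligned}\tag{8}$$

The second says that the variance profile acts like a constant between two resolvents. If each of $z_1,z_2$ has real part $E$ and $N^{-1-\alpha}\le|\operatorname{Im}z_i|\le N^{-1+\alpha}$, then

$$\mathbb E\big|u^\dagger g(z_1)\Sigma^xg(z_2)v\big|\prec N^{-4\alpha}. \tag{9}$$

Next we construct the deformation. Put

$$\eta=N^{-1+\alpha},\qquad z=E+i\eta,\qquad \zeta=E+i\tau,\qquad N^{-1-\alpha}\le\tau\le N^{-1},$$

and let $g$ without an argument mean $g(z)$. For a deterministic Hermitian matrix $Y$ with $\|Y\|_1\le1$, set

$$P=gYg^\dagger,\qquad V=\begin{cases}\eta^2P,&\beta=2,\\ \eta^2(P+P^T),&\beta=1.\end{cases}\tag{10}$$

The matrix $V$ has the symmetry of $H$. We write $\partial_V$ for the derivative with respect to $H$ in the direction $V$, and extend such derivatives complex linearly in the direction.

Consider a real observable $F=f(\operatorname{tr}A_1g(\zeta),\dots,\operatorname{tr}A_lg(\zeta))$, with $l\le N^2$, deterministic $A_i$ satisfying $\|A_i\|_1\le1$, and $f$ of class $C^2$. Let $\Lambda\ge1$ bound the sum of the sup norms of all first and second partial derivatives of $f$, the suprema being over the possible values of its arguments. Suppose that $|F|\le N^2$ and $F\prec\Phi$, where $1\le\Phi\le N^\alpha$. We claim the approximate Ward identity

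$$\mathbb E\,\partial_VF\prec\Phi\big(|\operatorname{tr}Y|+N^{-\alpha/2}\big)+\Lambda N^{-\alpha}. \tag{11}$$

To derive it, let $B=N\eta^2P$. In terms of the coordinate vectors, put $J^{yx}=e_ye_x^\dagger$ for $\beta=2$ and $J^{yx}=e_ye_x^\dagger+e_xe_y^\dagger$ for $\beta=1$. Integration by parts in each entry gives

$$\mathbb E[F\operatorname{tr}HB]=\mathbb E\sum_{x,y}\sigma_{xy}B_{yx}\,\partial_{J^{yx}}F+\mathbb E\,F\sum_{x,y}\sigma_{xy}\,\partial_{J^{yx}}B_{yx}+O_\prec(\Lambda N^{6\alpha-\kappa}). \tag{12}$$

The remainder is estimated in the Appendix.

The first sum in Eq. (12) is $\partial_{\tilde V}F$, where $\tilde V_{xy}=N\sigma_{xy}V_{xy}$. Expand $Y$ and the $A_i$ in singular vectors, and use $g^T=g$ if $\beta=1$. Then $\partial_{\tilde V-V}F$ becomes a combination of terms

$$N\eta^2\sum_x\big(u^\dagger g(z_1)\big)_x\big(g(z_2)u'\big)_x\;v'^\dagger g(\bar z_2)\Sigma^xg(z_1)v,\qquad z_1\in\{\zeta,\bar\zeta\},\quad z_2\in\{z,\bar z\}.$$

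The four vectors are deterministic unit vectors, and the sup norms of the coefficients add up to at most $C\Lambda$. Since $N^2\eta^2=N^{2\alpha}$, Eqs. (4), (8) and (9) bound the mean modulus of each term by $O_\prec(N^{2\alpha}N^\alpha N^{-4\alpha})$. We may thus replace $\tilde V$ by $V$ at a cost $O_\prec(\Lambda N^{-\alpha})$.

For the second sum we use $\partial_JP=-gJP-PJg^\dagger$. With $\sigma^x=\Sigma^x+1/N$, it equals

$$-N\eta^2\sum_x\Big\{2\operatorname{Re}g_{xx}\,\operatorname{tr}(\sigma^xP)+(2-\beta)\big[(g+g^\dagger)\sigma^xP\big]_{xx}\Big\}.$$

Again $\sigma^x$ stands between two resolvents in every term. By Eq. (9), replacing it by $1/N$ changes Eq. (12) by $O_\prec(\Phi N^{-2\alpha})$. Hence $\mathbb E\,\partial_VF=\mathbb E[\mathcal DF]+O_\prec(\Lambda N^{-\alpha})$, where

$$\begin{aligned}\mathcal D&=N\eta^2\big(\operatorname{tr}HP+2\operatorname{Re}\langle g\rangle\operatorname{tr}P\big)+(2-\beta)\eta^2\operatorname{tr}(g+g^\dagger)P\\
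&=2N\eta\operatorname{Re}(\langle g\rangle-m)\operatorname{tr}(Y\operatorname{Im}g)+N\eta^2\operatorname{tr}(Y\operatorname{Re}g)+(2-\beta)\,\eta\operatorname{tr}\big(Y\operatorname{Im}(g^2)\big).\end{aligned}\tag{13}$$

In the second line we used $g^\dagger(H-E)g=\operatorname{Re}g$, $\eta g^\dagger g=\operatorname{Im}g$ and $E=-2\operatorname{Re}m$.

By (L), $N\eta(\langle g\rangle-m)\prec1$ and $\operatorname{tr}(Y\operatorname{Im}g)=\operatorname{Im}m\operatorname{tr}Y+O_\prec(N^{-\alpha/2})$. The middle term of Eq. (13) is $O_\prec(N^{-1+2\alpha})$. The last is $O_\prec(N^{-\alpha/2})$, by Cauchy's estimate for the derivative of $\operatorname{tr}Y(g-m)$ on a circle of radius $\eta/2$. Thus $\mathcal D\prec|\operatorname{tr}Y|+N^{-\alpha/2}$, which proves Eq. (11).

A first consequence is that eigenvalues rarely come very close to $E$. Take $Y=1/N$, so that $V=2\eta^2gg^\dagger/(\beta N)$. Let $F$ be the real or the imaginary part of $\langle g(\zeta)\rangle$, with $\Phi=1/(N\tau)$. Equation (11) gives $\mathbb E\langle g(\zeta)^2\eta^2gg^\dagger\rangle\prec1/\tau$. The spectral theorem gives

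$$\big|\langle g(\zeta)^2(1-\eta^2gg^\dagger)\rangle\big|\le\langle gg^\dagger\rangle\prec1/\eta.$$

Therefore $\partial_\tau\mathbb E\langle g(E+i\tau)\rangle\prec1/\tau$. Integrating down from $\tau=1/N$, we find $\mathbb E\langle g(E+is)\rangle\prec1$, and so

$$\mathbb P(\Delta\le s)\le2Ns\,\mathbb E\operatorname{Im}\langle g(E+is)\rangle\prec Ns\qquad(N^{-1-\alpha}\le s\le N^{-1}). \tag{14}$$

From now on $\tau=N^{-1-\alpha}$. Equations (8) and (14) with $s=N^{-1-\alpha/3}$ yield

$$\mathbb E\|U(\zeta)-U(E)\|\prec nN^{-\alpha/3}. \tag{15}$$

The second consequence is the rotation invariance of $U$. Take $Y=QXQ^\dagger/n$, where $X$ is a traceless Hermitian $n\times n$ matrix with $\|X\|\le1$. The matrix $X$ is complex in both symmetry classes. Write $K=K(\zeta)$ and $U=U(\zeta)$.

For $\beta=2$ the resolvent identity gives exactly

$$\partial_VK=-\frac{\operatorname{Im}m}{n}\,\frac{\eta^2}{\eta^2-\tau^2}\,\big(K-K(z)\big)X\big(K-K(z)^\dagger\big). \tag{16}$$

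For $\beta=1$ one adds $(K-K(z)^\dagger)X^T(K-K(z))$ with the same prefactor.

By (L), $\|K(z)-i\|\prec nN^{-\alpha/2}$. Since $\partial_VU=2i(K+i)^{-1}(\partial_VK)(K+i)^{-1}$, we obtain in operator norm

$$\partial_VU=-\frac{2\operatorname{Im}m}{n}\Big[iUX+(2-\beta)\,iX^TU+O_\prec(nN^{-\alpha/2})\Big]. \tag{17}$$

Let $R\in SU(n)$ act by $U\cdot R=UR$ for $\beta=2$ and by $U\cdot R=R^TUR$ for $\beta=1$. The main term in the bracket is then the derivative of $U\cdot e^{i\theta X}$ at $\theta=0$.

Let $h$ be 1-Lipschitz on the complex $n\times n$ matrices, with $h(0)=0$. We mollify each of its $2n^2$ real coordinates on the scale $N^{-\alpha/2}/(2n)$. This changes $h$ by at most $N^{-\alpha/2}$ and preserves the Lipschitz bound. The second derivative, as a bilinear form in operator norm, is then at most $Cn^3N^{\alpha/2}$.

The map $K\mapsto U$ has bounded first and second derivatives on $\operatorname{Im}K\ge0$. Hence Eq. (11) applies to $F=h(U\cdot e^{i\theta X})$ with $\Phi=1$, $\Lambda=Cn^7N^{\alpha/2}$ and $\operatorname{tr}Y=0$. Together with Eq. (17) it gives

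$$\frac d{d\theta}\,\mathbb Eh\big(U\cdot e^{i\theta X}\big)\prec n^8N^{-\alpha/2}.$$

Every element of $SU(n)$ is $e^{i\theta X}$ for such an $X$ and some $|\theta|\le2\pi$. Let $R$ be Haar distributed on $SU(n)$ and $\vartheta$ uniform on $[0,1/N]$, independently of each other and of $H$. Put $\tilde U=e^{i\vartheta}\,U(E)\cdot R$. Integrating over $\theta$, averaging over $R$ and using Eq. (15), we arrive at

$$\operatorname{dist}\big(U(E),\tilde U\big)\prec n^8N^{-\alpha/3}. \tag{18}$$

The group $SU(n)$ acts transitively on each level set of the determinant. For $\beta=2$ this is clear. For $\beta=1$, write $U_i=O_i^TO_i$ with $O_i$ unitary. If $\det U_1=\det U_2$, then a sign change in one row of $O_2$, if necessary, puts $O_1^{-1}O_2$ in $SU(n)$.

An invariant law is therefore fixed by the law of the determinant. Under $\mu_n$ the determinant is uniform, and $\det\tilde U$ has a density because of $\vartheta$. It follows that $\tilde U$ has a density relative to $\mu_n$ that depends only on the determinant.

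The rotations say nothing about this density, and this is why the auxiliary channels were added. We show in the Appendix that for $U\sim\mu_n$ and $n\ge M+2$,

$$\big(\mathcal P(U),\det U\big)\ \text{ has density }\ 1+O(M/\sqrt n)\ \text{ relative to }\ \mu_M\otimes\text{uniform}, \tag{19}$$

with a uniform error. Whatever the law of $\det\tilde U$ is, we conclude that $\operatorname{dist}(\mathcal P(\tilde U),\mu_M)\le CM/\sqrt n$.

It remains to pass Eq. (18) through the map $\mathcal P$ and the map (7). Neither is uniformly Lipschitz, so we exclude small events. Since $K+i=2i(1-U)^{-1}$, Eqs. (8) and (14) with $s=N^{-1-\delta}$ show that $\|(1-U(E))^{-1}\|\le N^{3\delta}$ outside an event of probability $O_\prec(N^{-\delta})$. When this bound holds,

$$\|U_M-\mathcal P(\tilde U)\|\le8N^{6\delta}\|U(E)-\tilde U\|.$$

This follows from the resolvent identity if $\|U(E)-\tilde U\|\le N^{-3\delta}/2$, and it is trivial otherwise. An optimal coupling in Eq. (18), with $\alpha/3=15\delta$, now gives

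$$\operatorname{dist}(U_M,\mu_M)\prec N^{-\delta}+N^{14\delta-\alpha/3}+M/\sqrt n\prec MN^{-\delta/2}. \tag{20}$$

For the map (7) we use Kolmogorov's argument for conjugate functions. Let $U_\infty\sim\mu_M$ and let $u$ be a unit vector. The function $q(\omega)=u^\dagger(1-\omega rU_\infty)^{-1}u$ is analytic on $|\omega|\le1$, has positive real part and satisfies $q(0)=1$. Since $|q|^{1/2}\le\sqrt2\operatorname{Re}q^{1/2}$, the mean of $|q|^{1/2}$ over the unit circle is at most $\sqrt2$.

The measure $\mu_M$ is invariant under multiplication by a phase. Polarizing and summing over the matrix entries therefore gives $\mathbb E\|(1-rU_\infty)^{-1}\|^{1/2}\le CM^2$, uniformly in $r$. Let $S_\infty$ be the image of $U_\infty$ under Eq. (7). Then

$$S-S_\infty=-t(1-U_Mr)^{-1}(U_M-U_\infty)(1-rU_\infty)^{-1}t.$$

If $\|(1-rU_\infty)^{-1}\|\le\rho$ with $\rho\ge1$, the same case distinction as before gives $\|S-S_\infty\|\le4\rho^2\|U_M-U_\infty\|$. By Markov's inequality and Eq. (20),

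$$\operatorname{dist}(S,P_{\bar S})\prec M^2\rho^{-1/2}+\rho^2MN^{-\delta/2}.$$

The choice $\rho=N^{\delta/5}$ makes this $O_\prec(M^2N^{-\delta/10})$. For $M>N^{\delta/20}$ that bound holds trivially. Since $\delta/10=\kappa/18900$, we have proved our main result.

**Theorem 1.** *Let $\beta\in\{1,2\}$ and $|E|\le2-\kappa$, and assume (A), (L) and (Q). For every $M$ and every deterministic $W$ of rank $M$, real if $\beta=1$,*

$$\operatorname{dist}(S,P_{\bar S})\le CM^2N^{-c},\qquad c=\kappa/20000, \tag{21}$$

*where $\bar S$ is given by Eq. (3). The constant $C$ depends only on the constants in the assumptions.*

We now show that (Q) is also necessary. Assume (A) and (L). Suppose that, for some $c>0$, the bound $\operatorname{dist}(S,P_{\bar S})\le CN^{-c}$ holds whenever the columns of $\sqrt\pi W$ are four distinct coordinate vectors. Then $\mathcal G$ is a principal $4\times4$ block of $g(E)$. If $\Delta=0$, we understand the entries of $g(E)$ as limits, possibly infinite.

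Define $\mathcal G_\infty$ by $1+S_\infty=2(1-i\mathcal G_\infty)^{-1}$, where $S_\infty\sim P_{\bar S}$. Its law does not depend on the four sites. The density (2) is bounded here, and the eigenphases of $\mu_4$ have uniform mean density, so $\mathbb P(\|\mathcal G_\infty\|\ge\rho)\le C/\rho$. In an optimal coupling we have $\|S-S_\infty\|\le N^{-3c/4}$ and $\|\mathcal G_\infty\|\le N^{c/4}$ outside an event of probability $CN^{-c/4}$. Hence

$$\mathbb P\big(\|\mathcal G-\mathcal G_\infty\|>CN^{-c/4}\big)\le CN^{-c/4}. \tag{22}$$

Put $c'=\min\{c/4,2\kappa\}$ and $\rho=N^{c'/15}$. Equation (22) gives $\mathbb P(|g_{xy}(E)|\ge\rho)\le C/\rho$ for all $x,y$.

Suppose that $0<\Delta\le1/(2N\rho)$. Then $\sum_{x,y}|g_{xy}(E)|^2\ge\Delta^{-2}$, while Eq. (8) bounds every entry by $N^\epsilon/(N\Delta)$ outside a negligible event. At least $N^{2-2\epsilon}/2$ entries must therefore have modulus at least $1/(2N\Delta)\ge\rho$. If $\Delta=0$, the same count applies to the residue of $g$ at $E$, whose entries are $O_\prec(1/N)$. Taking expectations, we obtain $\mathbb P(\Delta\le1/(2N\rho))\prec1/\rho$. By Eq. (8) again, the event

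$$\Omega=\Big\{\Delta>0,\ \max_{x,y}|g_{xy}(E)|\le\rho^2\Big\}$$

fails with probability $O_\prec(1/\rho)$.

Let $\chi$ be the nearest-point projection of $\mathbb C$ onto the disk of radius $\rho^2$, with $\chi(\infty)=0$. For a fixed site $x$ define

$$Z_{ab}=\sum_y\Sigma^x_{yy}\,\chi(g_{ay}(E))\,\chi(g_{yb}(E)).$$

Let $a\ne b$, and expand $\mathbb E|Z_{ab}|^2$ as a sum over $y,y'$. If $a,b,y,y'$ are distinct, Eq. (22) shows that the mean of the four factors $\chi$ equals a constant independent of the sites, up to $O(\rho^8N^{-c/4})$. The other pairs $y,y'$ have total weight $O(N^{-2\kappa})$. Because $\operatorname{tr}\Sigma^x=0$ and $\|\Sigma^x\|_1\le2$, the constant cancels. The terms $a=b$ are bounded trivially, and we get

$$N^{-2}\,\mathbb E\operatorname{tr}Z^\dagger Z\le C\rho^8N^{-c'}.$$

On $\Omega$ we have $Z=g(E)\Sigma^xg(E)$. For eigenvalues within $\rho/N$ of $E$ this implies

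$$|N\psi_j^\dagger\Sigma^x\psi_k|\le\rho^2N^{-1}(\operatorname{tr}Z^\dagger Z)^{1/2}.$$

The right side exceeds $1/\rho$ with probability at most $C\rho^{14}N^{-c'}=C/\rho$. This proves the converse.

**Theorem 2.** *Let $|E|\le2-\kappa$, and assume (A) and (L). Suppose that $\operatorname{dist}(S,P_{\bar S})\le CN^{-c}$, for some $c>0$, whenever the columns of $\sqrt\pi W$ are four distinct coordinate vectors. Then (Q) holds with $\kappa$ replaced by $\min\{c/64,\kappa/8\}$. In particular, Eq. (21) holds for all couplings with a smaller exponent.*

We apply Theorem 1 to extended samples. Divide the torus $(\mathbb Z/wL\mathbb Z)^d$, with $L\ge3$, into cubes of side $w$, so that $N=(wL)^d$. Put $\sigma_{xy}=1/((2d+1)w^d)$ if $x$ and $y$ lie in the same cube or in nearest-neighbor cubes, and $\sigma_{xy}=0$ otherwise. Let $H_{xy}=\sqrt{\sigma_{xy}}\,\xi_{xy}$, where $\xi$ is a Wigner matrix. Its entries are independent up to symmetry, centered and of unit variance, with one fixed law on the diagonal and one off it. All their moments are finite, and $\mathbb E\xi_{xy}^2=0$ for $x\ne y$ if $\beta=2$. For fixed $\varepsilon>0$ we consider two cases:

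- **(a)** $d=1$, $w\ge N^{1/2+\varepsilon}$, and $\beta=1$ or $2$;
- **(b)** $d\ge2$, $w\ge N^\varepsilon$, $\beta=2$, and $\xi$ is Gaussian.

The local semicircle law and quantum unique ergodicity were proved in case (a) by Yau and Yin [15] for complex Gaussian entries, and by Erdős and Riabov [16] in general. In case (b) they were proved in [17] for $d=2$ and in [18] for $d\ge3$. We need only the following consequences. They hold for some $\kappa_0=\kappa_0(\varepsilon,d)>0$, uniformly for energies in compact subsets of $(-2,2)$.

1. Let $m_{\rm sc}$ be the Stieltjes transform of the semicircle law. For every fixed $\epsilon>0$ and $N^{-1+\epsilon}\le\operatorname{Im}z\le N^{-1+\kappa_0}$, Eq. (4) holds with $m_{\rm sc}(z)$ in place of $m$. The vectors $u,v$ are arbitrary unit vectors in case (a) and coordinate vectors in case (b).
2. For each cube $\mathcal C$ and large $N$, with probability at least $1-N^{-\kappa_0}$, all pairs of eigenvalues within $N^{-1+\kappa_0}$ of $E$ satisfy
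$$\Big|\frac N{w^d}\sum_{y\in\mathcal C}\overline{\psi_j(y)}\psi_k(y)-\delta_{jk}\Big|\le N^{-\kappa_0}.$$

Take $\kappa<\kappa_0$ small. Assumption (A) is immediate. The second statement gives (Q), since each row of $\sigma$ is an average over $2d+1$ cubes. In the first statement we may replace $m_{\rm sc}(z)$ by $m$, because they differ by $O(N^{-1+\kappa})$. As $\epsilon$ is arbitrary, the monotonicity argument used for Eq. (8) extends the bounds down to $\operatorname{Im}z=1/N$.

In case (b) we must still pass to arbitrary vectors. The law of $H$ is invariant under conjugation by independent random signs $\theta_x$. Given $g$, the sum $\sum_{x\ne y}\bar u_x\theta_xg_{xy}\theta_yv_y$ has variance at most $2\max_{x\ne y}|g_{xy}|^2$. Hypercontractivity bounds its higher moments on the same scale. The diagonal part differs from $m\,u^\dagger v$ by at most $\max_x|g_{xx}-m|$. Thus (L) holds, and we obtain an unconditional result.

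**Theorem 3.** *For the band matrices (a) and (b), and for $E$ in a compact subset of $(-2,2)$, there are $C,c>0$ such that $\operatorname{dist}(S,P_{\bar S})\le CM^2N^{-c}$ for every $M$ and every deterministic $W$ of rank $M$, real if $\beta=1$.*

To compare with [5], note that the Gaussian ensembles satisfy our assumptions too, the GOE after a rescaling by $1+O(1/N)$. For them (L) is the isotropic local semicircle law [23]. For the GUE, $\Sigma^x=0$. For the GOE, $\Sigma^x=(e_xe_x^\dagger-1/N)/(N+1)$, and (Q) follows from the bound $|\psi_j(x)|^2\prec N^{-1+\kappa}$ implied by (L).

The $N\to\infty$ characteristic functions $R_1(k)$ and $R_2(k)$ of $\operatorname{Re}S_{ab}$ and $\operatorname{Im}S_{ab}$ in the Gaussian model are therefore those of $P_{\bar S}$. These are the functions that [5] evaluates for $a\ne b$ and diagonal $\gamma$. We neither use nor rederive their integral representations. Under the hypotheses of Theorem 1 or 3,

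$$\big|\mathbb Ee^{-ik\operatorname{Re}S_{ab}}-R_1(k)\big|+\big|\mathbb Ee^{-ik\operatorname{Im}S_{ab}}-R_2(k)\big|\le C|k|M^2N^{-c}, \tag{23}$$

however far apart the channels $a$ and $b$ are attached. Likewise, the cumulative distribution function of the cross section $|S_{ab}|^2$ is within $CM^2N^{-c}$, in $L^1$, of its Gaussian-ensemble limit [6].

In summary, under (A) and (L) the Poisson kernel holds with a power-law error exactly when the eigenvectors are quantum ergodic with a power-law rate. This carries the distribution of all scattering-matrix elements from the Gaussian ensembles to band matrices. In one dimension the result reaches, up to $N^\varepsilon$, the width $\sqrt N$ at which the sigma model places the onset of localization [14]. We have not optimized $c$, and we do not claim pointwise convergence of densities, which need not exist for discrete entries. For real band matrices in $d\ge2$, our result remains conditional on (L) and (Q).

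## Appendix: Proofs of the auxiliary estimates

*Equation (8).* Let $\Gamma$ be the largest modulus among $u^\dagger gv$, $u^\dagger gu$ and $v^\dagger gv$ at the point $E+i/N$. The function $\tau\operatorname{Im}u^\dagger g(E+i\tau)u$ is nondecreasing. Hence $\operatorname{Im}u^\dagger g(E+i\tau)u\le\Gamma/(N\tau)$ for $\tau\le1/N$, and the same holds for $v$. The Cauchy–Schwarz inequality gives $|u^\dagger g(E+i\tau)^2v|\le\Gamma/(N\tau^2)$, and integration gives the first bound.

If $\Delta\ge s$, then

$$|u^\dagger(g(E+i\tau)-g(E))v|\le2\tau\sum_j\frac{|u^\dagger\psi_j||\psi_j^\dagger v|}{(\lambda_j-E)^2+s^2}\le\frac{2\Gamma\tau}{Ns^2}.$$

The third bound follows from the first two with $\tau=s$.

*Equation (9).* Put $\|a\|_x^2=\sum_y(\sigma_{xy}+1/N)|a_y|^2$, so that $|a^\dagger\Sigma^xb|\le\|a\|_x\|b\|_x$. Let $\eta_1=N^{-1+12\alpha}$, $\eta_2=N^{-1+18\alpha}$ and $z_0=E+i\eta_1$. Call an eigenvalue near if $|\lambda_j-E|\le\eta_2$, and far otherwise. We have

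$$g(z_2)=g(z_0)+\varphi(H),\qquad \varphi(\lambda)=\frac{z_2-z_0}{(\lambda-z_2)(\lambda-z_0)}.$$

Write $g(z_2)v=v_1+v_2$, where $v_1=\sum_{\rm near}\varphi(\lambda_j)\psi_j\psi_j^\dagger v$.

For far eigenvalues, $|\varphi(\lambda)|\le4\eta_1/((\lambda-E)^2+\eta_2^2)$. By Cauchy–Schwarz and (L), they contribute $O_\prec(\eta_1/\eta_2)=O_\prec(N^{-6\alpha})$ to each coordinate of $\varphi(H)v$. Also $(g(z_0)v)_y=mv_y+O_\prec(N^{-6\alpha})$, and $\|v\|_x\le CN^{-\kappa}$. Together with Eqs. (4) and (8), this gives

$$\|v_2\|_x\prec N^{-6\alpha},\qquad\|v_1\|_x\prec N^\alpha.$$

Decompose $g(\bar z_1)u=u_1+u_2$ in the same way. Then

$$u^\dagger g(z_1)\Sigma^xg(z_2)v=u_1^\dagger\Sigma^xv_1+O_\prec(N^{-5\alpha}).$$

By (L) there are $O_\prec(N\eta_2)$ near eigenvalues, and $\sum_{\rm near}|\psi_j^\dagger v|^2\prec\eta_2$. Since $|\varphi|\le2N^{1+\alpha}$, it follows that

$$\sum_{\rm near}|\varphi(\lambda_j)||\psi_j^\dagger v|\prec N^{1/2+19\alpha}.$$

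Outside the exceptional event of Eq. (5), we thus have $u_1^\dagger\Sigma^xv_1\prec N^{-1-\kappa}N^{1+38\alpha}=N^{-4\alpha}$. The exceptional event contributes $O_\prec(N^{2\alpha-\kappa})$ to the expectation. This proves Eq. (9).

*Equation (12).* Fix $x,y$, and regard $h=B_{yx}F$ as a function of the entry $H_{xy}$ and its conjugate. Consider the resolvent elements between coordinate vectors and singular vectors of $Y$ and the $A_i$. They are $O_\prec(1)$ at $z$ and $O_\prec(N^\alpha)$ at $\zeta$.

We have $H_{xy}\prec N^{-\kappa}$ and $\alpha<\kappa/2$. The resolvent identity therefore shows that these bounds persist when $H_{xy}$ is replaced by any admissible value of modulus at most $N^{-\kappa/2}$. Let $\mathcal Z$ be the supremum, over those values, of the second derivatives of $h$ in this entry. Then $\mathcal Z$ is independent of $H_{xy}$, and the chain rule gives $\mathcal Z\prec N\eta^2\Lambda N^{4\alpha}$.

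Expand $h$ to first order about $H_{xy}=0$, use the first two moments in (A), and move the first derivative back to the actual value of $H_{xy}$. This gives

$$\big|\mathbb E[H_{xy}h]-\sigma_{xy}\mathbb E\,\partial_{J^{yx}}h\big|\le C\big(\mathbb E|H_{xy}|^3+\sigma_{xy}^{3/2}\big)\mathbb E\mathcal Z+O(\Lambda N^{-D})$$

for any $D$, except when $\beta=1$ and $x=y$. The last term accounts for the event $|H_{xy}|>N^{-\kappa/2}$. The factor in parentheses is at most $C\sigma_{xy}N^{-\kappa}$, and $\sum_{x,y}\sigma_{xy}=N$. The total error is thus $O_\prec(\Lambda N^{6\alpha-\kappa})$.

For $\beta=1$ and $x=y$, the direction $J^{xx}$ counts the derivative twice. As $\sigma_{xx}\le CN^{-2\kappa}$, the excess summed over $x$ is $O_\prec(\Lambda N^{4\alpha-2\kappa})$, which is smaller.

*Equation (19).* Under $\mu_n$, the matrix $K=i(1+U)(1-U)^{-1}$ has density proportional to $\det(1+K^2)^{-p_n}$ [10,22]. Let $K_j$ be its upper left $j\times j$ block, and let $v$ be the last column of $K_j$ without the diagonal entry. Put $\tilde v=(1+K_{j-1}^2)^{-1/2}v$. The Schur complement formula gives

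$$\frac{\det(K_j+i)}{\det(K_{j-1}+i)}=K_{jj}+i-v^\dagger(K_{j-1}+i)^{-1}v=(1+|\tilde v|^2)(\omega_j+i),$$

where $\omega_j$ is real. In the variables $(K_{j-1},\tilde v,\omega_j)$, the measure $\det(1+K_j^2)^{-p_j}dK_j$ has density

$$\det(1+K_{j-1}^2)^{-p_{j-1}}\,(1+|\tilde v|^2)^{1-2p_j}\,(1+\omega_j^2)^{-p_j}.$$

By downward induction, $K_M,\omega_{M+1},\dots,\omega_n$ are independent and $\mathcal P(U)\sim\mu_M$. With $\omega_j=\tan(\phi_j/2)$ we obtain

$$\det U=\det\mathcal P(U)\prod_{j=M+1}^n\big(-e^{i\phi_j}\big).$$

Relative to the uniform measure on $(-\pi,\pi)$, the angle $\phi_j$ has a density proportional to $\cos^{2a}(\phi/2)$, where $a=\beta(j-1)/2$. This density is at most $C\sqrt j$. Its Fourier coefficient of order $\pm l$, for $l\ge1$, is

$$\prod_{i=1}^{l}\frac{a+1-i}{a+i},$$

which has modulus at most $a/(a+1)\le(j-1)/j$.

We use this bound for $M<j\le n-2$, and the Cauchy–Schwarz inequality with Parseval's identity for $j=n-1$ and $j=n$. The moduli of the Fourier coefficients of $\sum_j\phi_j$ of nonzero order then add up to at most

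$$C\sqrt n\prod_{j=M+1}^{n-2}\frac{j-1}j\le\frac{CM}{\sqrt n}.$$

The sum of the angles is independent of $\mathcal P(U)$, so Eq. (19) follows.
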